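# A SHORT CONVERGENCE PROOF FOR THE GRADIENT BASED PRIMAL-DUAL METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient based primal-dual method of multipliers (GPDMM) solves linearly constrained problems over a graph with one gradient evaluation per node and iteration. Zhang, O'Connor and Li showed that the averaged iterates of synchronous GPDMM have an $\mathcal O(1/K)$ Lagrangian gap and are asymptotically primal and dual feasible. Their theorem assumes a solvable problem, convex objectives with Lipschitz gradients, and proximal parameters no smaller than the Lipschitz constants. We give a short, self-contained proof under the same assumptions. The two update equations are arranged so that, when they are squared and added, the cross terms cancel. The proof gives explicit constants and an $\mathcal O(1/K)$ rate for both feasibility residuals.

***Index Terms*—** Distributed optimization, PDMM, gradient methods, ergodic convergence rate

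## 1. INTRODUCTION

Many tasks in sensor networks and machine learning require a group of processors to minimize a sum of local costs while communicating only with their neighbours. The alternating direction method of multipliers (ADMM) [1] is a standard tool for such tasks. The primal-dual method of multipliers (PDMM) of Zhang and Heusdens [2] is a node-based alternative that allows a separate linear constraint on each edge.

PDMM has been analyzed in two ways. An $\mathcal O(1/K)$ rate for the average of $K$ iterates was obtained in [2] from variational inequalities. Sherson, Heusdens and Kleijn [3] then identified the method with Peaceman-Rachford splitting, for which ergodic rates are available in [4, 5]. In these works the local subproblems contain the objective functions themselves, and solving them can be expensive.

GPDMM replaces each objective by a quadratic model built from its current gradient. It was analyzed for strongly convex objectives in [6]. Zhang, O'Connor and Li [7, Theorem 1] removed strong convexity. They start from a three-point inequality in the style of FISTA [8] and rearrange its sum over the graph into differences of squares. That rearrangement is only sketched because of its length, and the last step is referred to [2]. A later analysis for server-client networks [9] has a similar structure. Lu and Yang [10] give very short ergodic proofs for ADMM and several related methods. They do not treat GPDMM, and their linearized examples also rest on the three-point inequality.

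In this paper we prove [7, Theorem 1] with neither the three-point inequality nor the rearrangement. The idea is to put everything from iteration $k+1$ on the left of each update equation. The right side of the node equation is then an ordinary gradient step, and the right side of the edge equation is a neighbour's previous message. Squaring the equations produces the same inner product with opposite signs, so adding them gives the required decrease.

Several ingredients are known. The decreasing quantity is, up to scale, the one in [7, Lemma 3]. The squared edge equation is the polarization identity used for exact PDMM in [3, Sec. V-A]; see [11] for a related conservation viewpoint. The gradient-step estimate is classical [12, Theorem 2.1.5], and telescoping an averaged residual is standard for splitting methods [4], [5, Proposition 1]. Our contribution is to square the node equation with the multiplier on the left, which lets these ingredients combine directly.

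## 2. PROBLEM DEFINITION

Let $G=(\mathcal V,\mathcal E)$ be a finite undirected graph, and let $\mathcal N_i$ be the set of neighbours of node $i$. The symbol $\sum_{i,j}$ denotes summation over $i\in\mathcal V$ and $j\in\mathcal N_i$, so each edge occurs once in each direction. We write $\|v\|_P^2=v^TPv$. The problem is

$$\min_x\ \sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad B_{i|j}x_i=B_{j|i}x_j\quad\forall (i,j)\in\mathcal E,\tag{1}$$

where the matrices $B_{i|j}\in\mathbb R^{n_{ij}\times n_i}$ are arbitrary.

As in [7], we assume throughout that (1) has a solution $x^\star$, and that each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex with an $\ell_i$-Lipschitz gradient, $\ell_i>0$. Integrating the gradient along a segment gives the usual bound

$$f_i(y)\le f_i(x)+(y-x)^T\nabla f_i(x)+\frac{\ell_i}{2}\|y-x\|^2.\tag{2}$$

## 3. GRADIENT BASED PDMM

Node $i$ stores $x_i$ and one multiplier $\lambda_{i|j}$ for each neighbour $j$. Fix scalars $L_i>0$ and symmetric positive definite matrices $P_{ij}=P_{ji}$. From an arbitrary $(x^0,\lambda^0)$, synchronous GPDMM computes

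$$\begin{aligned}x_i^{k+1}=\arg\min_{x_i}\Big\{&x_i^T\nabla f_i(x_i^k)+\frac{L_i}{2}\|x_i-x_i^k\|^2\\&+\sum_{j\in\mathcal N_i}\Big[(\lambda_{j|i}^k)^TB_{i|j}x_i+\frac12\|B_{i|j}x_i-B_{j|i}x_j^k\|_{P_{ij}}^2\Big]\Big\},\end{aligned}\tag{3}$$

$$\lambda_{i|j}^{k+1}=P_{ij}(B_{j|i}x_j^k-B_{i|j}x_i^{k+1})-\lambda_{j|i}^k.\tag{4}$$

Setting the gradient in (3) to zero and substituting (4) gives

$$\nabla f_i(x_i^k)+L_i(x_i^{k+1}-x_i^k)=\sum_{j\in\mathcal N_i}B_{i|j}^T\lambda_{i|j}^{k+1}.\tag{5}$$

A feasible point solves (1) exactly when the gradient of the objective there is orthogonal to the feasible subspace, that is, lies in the row space of the constraints. Hence $x^\star$ is a solution if and only if, for some $\lambda^\star$ and all $i\in\mathcal V$, $j\in\mathcal N_i$,

$$\nabla f_i(x_i^\star)=\sum_{j\in\mathcal N_i}B_{i|j}^T\lambda_{i|j}^\star,\qquad\lambda_{i|j}^\star=-\lambda_{j|i}^\star,\qquad B_{i|j}x_i^\star=B_{j|i}x_j^\star.\tag{6}$$

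We fix any such pair $(x^\star,\lambda^\star)$. It is a constant solution of (4)-(5).

## 4. CONVERGENCE ANALYSIS

We first derive an inequality for one iteration and then sum it to obtain the theorem. Subsection 4.3 gives a further consequence that is not needed for the theorem.

### 4.1. An inequality for one iteration

Subtract from $f_i$ its tangent at $x_i^\star$:

$$h_i(x_i)=f_i(x_i)-f_i(x_i^\star)-(x_i-x_i^\star)^T\nabla f_i(x_i^\star).\tag{7}$$

Each $h_i$ is convex and nonnegative. By (6),

$$\sum_i(x_i^\star)^T\nabla f_i(x_i^\star)=\sum_{i,j}(B_{i|j}x_i^\star)^T\lambda_{i|j}^\star=0,$$

since the two directions of each edge cancel. The gap studied in [7] is therefore

$$H(x):=\sum_i\Big[f_i(x_i)-f_i(x_i^\star)-x_i^T\sum_{j\in\mathcal N_i}B_{i|j}^T\lambda_{i|j}^\star\Big]=\sum_ih_i(x_i).\tag{8}$$

Smoothness enters only through the following classical estimate for a gradient step. It needs (2) only at $x=x_i^\star$, which is the quadratic upper bound studied in [13].

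**Lemma 1.** *Let $L\ge\ell_i$ and $x_i\in\mathbb R^{n_i}$. With $e=x_i-x_i^\star$ and $g=\nabla h_i(x_i)$,*

$$\frac1{2L}\|Le-g\|^2\le\frac L2\|e\|^2-h_i(x_i).\tag{9}$$

*Proof.* Convexity at $x_i$ and the bound (2) at $x_i^\star$ give

$$h_i(x_i)+g^T(g/L-e)\le h_i(x_i^\star+g/L)\le\frac{\|g\|^2}{2L}.$$

Thus $h_i(x_i)\le g^Te-\|g\|^2/(2L)$, which is (9). □

Denote the errors by $e_i^k=x_i^k-x_i^\star$ and $\mu_{i|j}^k=\lambda_{i|j}^k-\lambda_{i|j}^\star$, and put

$$s_i^k=\sum_{j\in\mathcal N_i}B_{i|j}^T\mu_{i|j}^k,\qquad w_{i|j}^k=P_{ij}B_{i|j}e_i^k-\mu_{i|j}^k.$$

After subtracting the constant solution, (5) and (4) read

$$L_ie_i^{k+1}-s_i^{k+1}=L_ie_i^k-\nabla h_i(x_i^k),\tag{10}$$

$$P_{ij}B_{i|j}e_i^{k+1}+\mu_{i|j}^{k+1}=w_{j|i}^k.\tag{11}$$

**Lemma 2.** *Suppose $L_i\ge\ell_i$ for all $i$, and define*

$$E^k=\sum_i\frac{L_i}{2}\|e_i^k\|^2+\frac14\sum_{i,j}\|w_{i|j}^k\|_{P_{ij}^{-1}}^2.\tag{12}$$

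*Then, for every $k\ge0$,*

$$E^{k+1}+H(x^k)+\sum_i\frac{\|s_i^{k+1}\|^2}{2L_i}\le E^k.\tag{13}$$

*Proof.* Square (10), divide by $2L_i$, and apply Lemma 1 on the right:

$$\frac{L_i}{2}\|e_i^{k+1}\|^2-(e_i^{k+1})^Ts_i^{k+1}+\frac{\|s_i^{k+1}\|^2}{2L_i}\le\frac{L_i}{2}\|e_i^k\|^2-h_i(x_i^k).\tag{14}$$

Square (11) in the $P_{ij}^{-1}$-norm, use $\|a+b\|^2=\|a-b\|^2+4\langle a,b\rangle$, and divide by $4$:

$$\frac14\|w_{i|j}^{k+1}\|_{P_{ij}^{-1}}^2+(e_i^{k+1})^TB_{i|j}^T\mu_{i|j}^{k+1}=\frac14\|w_{j|i}^k\|_{P_{ij}^{-1}}^2.\tag{15}$$

Add (14) over all nodes and (15) over all directed edges. The inner products cancel by the definition of $s_i^{k+1}$. Since both directions of each edge occur, the result is (13). □

### 4.2. Convergence of the averages

The following statement contains [7, Theorem 1].

**Theorem 1.** *Under the assumptions of Section 2, let $(x^k,\lambda^k)$ be generated by (3)-(4) with $L_i\ge\ell_i$ for all $i$. For $K\ge1$, set $(\bar x^K,\bar\lambda^K)=\frac1K\sum_{k=1}^K(x^k,\lambda^k)$ and*

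$$r_{i|j}^K=B_{i|j}\bar x_i^K-B_{j|i}\bar x_j^K,\qquad d_{i|j}^K=\bar\lambda_{i|j}^K+\bar\lambda_{j|i}^K.$$

*Then*

$$0\le\sum_i\Big[f_i(\bar x_i^K)-f_i(x_i^\star)-(\bar x_i^K)^T\sum_{j\in\mathcal N_i}B_{i|j}^T\lambda_{i|j}^\star\Big]\le\frac{E^0}{K},\tag{16}$$

$$\sum_{i,j}\Big(\|r_{i|j}^K\|_{P_{ij}}^2+\|d_{i|j}^K\|_{P_{ij}^{-1}}^2\Big)\le\frac{16E^0}{K^2}.\tag{17}$$

*In particular, $r_{i|j}^K\to0$ and $d_{i|j}^K\to0$ on every edge.*

*Proof.* The function $H$ is convex and nonnegative. By (13), $0\le E^k\le E^0$ for all $k$, and

$$0\le H(\bar x^K)\le\frac1K\sum_{k=1}^KH(x^k)\le\frac{E^1-E^{K+1}}{K}\le\frac{E^0}{K}.$$

This is (16).

Next subtract $w_{j|i}^{k+1}=P_{ij}B_{j|i}e_j^{k+1}-\mu_{j|i}^{k+1}$ from both sides of (11) and average over $k=0,\dots,K-1$. The starred terms on the left cancel by (6), and the right side telescopes:

$$P_{ij}r_{i|j}^K+d_{i|j}^K=\frac{w_{j|i}^0-w_{j|i}^K}{K}.$$

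Square in the $P_{ij}^{-1}$-norm and sum over directed edges. The cross terms on the left cancel because $r_{j|i}^K=-r_{i|j}^K$ and $d_{j|i}^K=d_{i|j}^K$. By (12) and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, the right side is at most $8(E^0+E^K)/K^2\le16E^0/K^2$. This proves (17). □

**Remark 1.** The three-point inequality in [7, Lemma 2], like its counterpart in [10], involves $x_i^k$, $x_i^{k+1}$ and a comparison point. It introduces a term in $\|x_i^{k+1}-x_i^k\|^2$, which a further identity must remove. Lemma 1 is applied to a single iterate, so that term never arises. The rearrangement behind [7, Lemma 3] is replaced by adding (14) and (15), and no conjugate functions are used. The third square in [7, (14)] is not needed either, as it vanishes identically by (4).

### 4.3. Smaller parameters and the unaveraged iterates

Theorem 1 did not use the terms $\|s_i^{k+1}\|^2$ in (13). They yield convergence without averaging, by the argument of Opial [14]. The condition on $L_i$ can also be relaxed. Ergodic bounds with enlarged steps for other primal-dual methods are given in [15].

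**Corollary 1.** *Under the assumptions of Section 2, suppose only that $L_i>\ell_i/2$ for all $i$, and let $\theta=\min\{1,\min_i(2-\ell_i/L_i)\}>0$. Then (17) holds, (16) holds with upper bound $E^0/(\theta K)$, and $x^k$ converges to a solution of (1).*

*Proof.* In the notation of Lemma 1, (2) gives $0\le h_i(x_i-g/\ell_i)\le h_i(x_i)-\|g\|^2/(2\ell_i)$, so

$$\|g\|^2\le2\ell_ih_i(x_i).\tag{18}$$

If $L_i<\ell_i$, then Lemma 1 with $L=\ell_i$ and (18) give

$$g^Te-\frac{\|g\|^2}{2L_i}\ge h_i(x_i)-\Big(\frac1{L_i}-\frac1{\ell_i}\Big)\frac{\|g\|^2}{2}\ge\Big(2-\frac{\ell_i}{L_i}\Big)h_i(x_i).$$

Thus at every node (9) holds with $L=L_i$ and with $\theta h_i$ in place of $h_i$. Consequently (13) holds with $\theta H$ in place of $H$, and both bounds follow as before.

This version of (13) shows that $x^k$ is bounded and, after summation, that $H(x^k)\to0$ and $s_i^k\to0$. Then $\nabla h_i(x_i^k)\to0$ by (18), and $x^{k+1}-x^k\to0$ by (10).

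Apply (17) to the run started at iteration $k$. The mean of $x^{k+1},\dots,x^{k+K}$ violates each constraint by at most $4\sqrt{E^0}/K$ in the $P_{ij}$-norm. For fixed $K$, its distance from $x^k$ tends to zero. Since $K$ is arbitrary, every cluster point $x'$ of $(x^k)$ is feasible. Also $\nabla h_i(x_i')=0$, so $(x',\lambda^\star)$ satisfies (6).

The quantity (12) centred at $(x',\lambda^\star)$ is therefore nonincreasing and convergent. It equals

$$Q(x^k-x')-\frac12\sum_i(x_i^k-x_i')^Ts_i^k+\frac14\sum_{i,j}\|\mu_{i|j}^k\|_{P_{ij}^{-1}}^2,$$

where $Q(v)=\sum_i\frac{L_i}{2}\|v_i\|^2+\frac14\sum_{i,j}\|B_{i|j}v_i\|_{P_{ij}}^2$ is positive definite. The middle term tends to zero, and the last does not depend on $x'$. So for any two cluster points $x'$ and $x''$, the difference $Q(x^k-x')-Q(x^k-x'')$ converges. Its limits along the two corresponding subsequences are $-Q(x'-x'')$ and $Q(x'-x'')$. Hence $x'=x''$, and the bounded sequence $x^k$ converges. □

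## 5. EXAMPLE

Take two nodes joined by one edge, with scalar variables, $f_i(x_i)=x_i^2/2$ and $B_{1|2}=B_{2|1}=P_{12}=1$. Here $\ell_i=1$ and $(x^\star,\lambda^\star)=(0,0)$.

First let $L_i=1$, $x^0=(0,0)$ and $(\lambda_{1|2}^0,\lambda_{2|1}^0)=(0,-2)$. Then $x^1=\lambda^1=(1,0)$ and all later iterates vanish. Hence $r_{1|2}^K=d_{1|2}^K=1/K$, so the order in (17) cannot be improved.

Next let $L_i=1/2$, $x^0=(1,-1)$ and $\lambda^0=0$. Then $x^k=(-1)^k(1,-1)$ and $\lambda^k=0$ for all $k$. Convergence of the unaveraged iterates can therefore fail at $L_i=\ell_i/2$.

## 6. CONCLUSION

For solvable convex problems with Lipschitz gradients, the convergence theorem for synchronous GPDMM follows by squaring the two update equations, adding them and telescoping. The argument keeps the generality of [7] in the graph, the constraint and penalty matrices, and the initialization, and it bounds both feasibility residuals by $\mathcal O(1/K)$. A short addition extends the rates to $L_i>\ell_i/2$ and shows that the primal iterates themselves converge in that range.
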